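\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Kin}{\mathcal{K}_{\mathrm{in}}}
\newcommand{\Kout}{\mathcal{K}_{\mathrm{out}}}
\newcommand{\Pin}{\Pi_{\mathrm{in}}}
\newcommand{\Pout}{\Pi_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}

\title{Optimal quantum oblique eigenprojection for arbitrary regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting the spectrum of a non-normal matrix into two parts defines an oblique eigenprojection $\Pi$. Dalzell and Su block encoded $\Pi$ at a cost nearly linear in the inverse gap when the parts are separated by a circle, or can be mapped efficiently to that configuration.

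We treat parts of arbitrary shape. Suppose the two invariant blocks have complete spectral sets with constant $c$ at distance $\delta$, the input has normalization factor $\alpha_A$, and $\norm{\Pi}\le p$. We block encode $\Pi$ with any normalization factor $\alpha\ge4p$ and accuracy $\eps$ using $O\bigl(\frac{cp\,\alpha_A}{\delta}(1+\frac{cp}{\alpha})\log\frac1\eps\bigr)$ queries, with a constant independent of the regions. For small gap and error we prove a matching lower bound, both at the optimal normalization $\Theta(p)$ and at the normalization $\Theta(cp)$ of Dalzell and Su.

The main tool is a linearization theorem. A rational function bounded near a compact planar set is an entry of the inverse of a linear pencil, whose conditioning on that set depends neither on the degree of the function nor on the shape of the set.

A rectangular version of the pencil removes the gap assumption for diagonalizable inputs. It preserves the eigenvectors in one region and annihilates those in another, at a cost linear in the inverse distance between the regions, wherever the remaining eigenvalues lie.
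\end{abstract}

\tableofcontents

%=====================================================================
\section{Introduction}

Many quantum algorithms work by keeping one part of the spectrum of a matrix and discarding the rest. For a Hermitian matrix $A$ this step is well understood. Given a block encoding of $A/\alpha_A$, the quantum singular value transformation (QSVT) applies a window of transition width $\delta$ to accuracy $\eps$ with $O((\alpha_A/\delta)\log(1/\eps))$ queries~\cite{GSLW,LT}. No promise on the spectrum is needed, because eigenvalues in the transition zone do not disturb the action of the window on the other eigenvectors.

For a non-normal matrix, singular values no longer determine eigenvalues and other methods are required. Analytic functions can be applied through contour integrals~\cite{TOSU,JA}, generating functions~\cite{QEP}, or linear combinations of Hermitian matrices~\cite{LCHM}. For polynomials on a convex set containing the numerical range, Wang et al.~\cite{NTOBE} recently obtained a normalization factor within a constant of the best uniform one, by inverting a single linear system. These polynomial methods do not directly give the eigenprojection $\Pin$ for a region of the complex plane, which comes from a function equal to $1$ on one part of the spectrum and $0$ on the other.

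Integrating the resolvent gives $\Pin$ for any separating contour~\cite{RZL,WL,WWLLJ}, but with a normalization factor that can grow with the inverse gap and with the length of the contour. Dalzell and Su~\cite[Theorem 2]{DS} removed this growth for the unit circle. If the two invariant blocks of $A$ have spectral sets with constant $c$ and gap $\delta$, and $\norm{\Pin}\le p$, they achieve normalization factor $O(cp)$ with
\begin{equation}\label{eq:DS}
O\Bigl(\frac{cp\,\alpha_A}{\delta}\log\frac{cp}{\eps}\log\frac1\eps\Bigr)
\end{equation}
queries. For another region they query a block encoding of $f(A)$, where $f$ maps the two parts of the spectrum to opposite sides of the circle. The cost then depends on the price of $f(A)$ and on the gap that survives the map, which they work out for disks and half-planes. They ask whether the separating map can be avoided, and whether the cost can depend on the region alone rather than on a gap in the input. Lower bounds are known for Riccati problems~\cite{WWLLJ} and for matrix polynomials~\cite{NTOBE}, but we know of none that addresses the parameters of \eqref{eq:DS} jointly.

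Here we prove that the shape of the regions does not affect the cost. For any two complete spectral sets at distance $\delta$, and any normalization factor $\alpha\ge4p$, we block encode $\Pin$ with
\begin{equation}\label{eq:main}
O\Bigl(\frac{cp\,\alpha_A}{\delta}\Bigl(1+\frac{cp}{\alpha}\Bigr)\log\frac1\eps\Bigr)
\end{equation}
queries to $A$ itself (Theorem~\ref{thm:main}). The sets may be nested, interlaced, or broken into many pieces. On the disk, \eqref{eq:main} holds under the hypotheses of \cite{DS} and removes a logarithm from \eqref{eq:DS} (Proposition~\ref{prop:disk}). We also show that nothing more can be removed. For small gap and error, \eqref{eq:main} is tight in all of its parameters when $\alpha=\Theta(p)$ and when $\alpha=\Omega(cp)$ (Theorem~\ref{thm:lower}).

The algorithm rests on a scalar result, which writes a bounded rational function as an entry of the inverse of a well-conditioned linear pencil (Theorem~\ref{thm:lin}). It applies equally to every piecewise analytic function (Theorem~\ref{thm:function}).

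Finally, we remove the gap assumption for matrices that are diagonalizable with condition number $\kappa$. Given any two regions at distance $\delta$, we block encode an operator that fixes the eigenvectors in the first and annihilates those in the second, with normalization factor $O(\kappa)$ and
\begin{equation}\label{eq:gapfree}
O\Bigl(\frac{\kappa\,\alpha_A}{\delta}\log\frac{\kappa}{\eps}\log\frac1\eps\Bigr)
\end{equation}
queries (Theorem~\ref{thm:gapfree}). The other eigenvalues may lie anywhere. This answers the second question of Dalzell and Su for diagonalizable inputs, at a cost that is optimal up to one logarithm.

%=====================================================================
\section{Linear pencils and their block encoding}\label{sec:pencil}

The input is a unitary $O_A$ whose top-left block is $A/\alpha_A$. A query is a use of $O_A$ or $O_A^\dagger$, possibly controlled. A circuit block encodes $F$ with normalization factor $\alpha$ and accuracy $\eps$ if its top-left block is within $\eps$ of $F/\alpha$ in spectral norm. We always take $0<\eps\le1/2$.

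The algorithm is given two nonempty compact sets $\Kin,\Kout\subseteq\{|z|\le\alpha_A\}$ at distance at least $\delta$. We write $\Pin$ and $\Pout$ for the Riesz projectors of $A$ associated with the eigenvalues in these sets. Until Section~\ref{sec:gapfree} we assume the following \emph{$(c,p)$ promise}, with known $c,p\ge1$:
\begin{quote}
$\Pin+\Pout=I$ and $\norm{\Pin}\le p$. The sets $\Kin$ and $\Kout$ are complete spectral sets with constant $c$ for the restrictions of $A$ to the images of $\Pin$ and $\Pout$, respectively.
\end{quote}
Here ``complete'' means that the spectral-set inequality holds for matrix-valued as well as scalar functions. Both examples in \cite{DS} have this property: numerical ranges, with $c=1+\sqrt2$, and spectra of diagonalizable blocks, with $c$ the eigenbasis condition number.

A \emph{linear pencil} is a matrix function $P(z)=P_0+zP_1$ with known coefficients. One query block encodes $P(A)=P_0\otimes I+P_1\otimes A$ with normalization factor $\norm{P_0}+\alpha_A\norm{P_1}$. If
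\begin{equation}\label{eq:realization}
f(z)=u^\dagger P(z)^{-1}v
\end{equation}
for unit vectors $u,v$, then inverting $P(A)$ by QSVT yields $f(A)$. A discretized resolvent integral has this form, with $P$ diagonal. The two-sided block preconditioning of \cite{DS}, which builds on \cite{LSlin}, rescales the directions $u$ and $v$ in order to trade queries against normalization. Appendix~\ref{app:pencil} states it for a general pencil.

%=====================================================================
\section{Preconditioning against the geometry of the region}\label{sec:geometry}

Rescale the plane so that $\delta$ is a constant and $\K=\Kin\cup\Kout$ lies in a disk of radius $R=\Theta(\alpha_A/\delta)$. Let $f$ be a rational approximation to the indicator of $\Kin$. We want a representation \eqref{eq:realization} with $\norm{P_0}=O(R)$, $\norm{P_1}=O(1)$, and $\norm{P(\mu)^{-1}}=O(1)$ for $\mu\in\K$. The promise then gives $\norm{P(A)^{-1}}=O(cp)$, from which \eqref{eq:main} follows.

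We obtain the pencil from division with remainder, as in the shift realizations of systems theory~\cite{Fuhrmann}. It acts on a function $g$ and a scalar $a$ by
\begin{equation}\label{eq:division}
P(\mu)(g,a)=(z-\mu)\,g(z)+a .
\end{equation}
The solution of $P(\mu)(g,a)=f$ has $a=f(\mu)$. What remains is to choose an inner product on functions, which amounts to choosing a preconditioner. We need $1$ and $f$ to have norm $O(1)$. We also need evaluation at $\mu$, and the map $h\mapsto(h-h(\mu))/(z-\mu)$, to be bounded uniformly on $\K$.

A Euclidean norm over the nodes of a contour loses a logarithm in general. A contour between interlaced sets can fill an area of order $R^2$, and the integral of $|z|^{-2}$ over $1\le|z|\le R$ grows like $\log R$. We use instead a Sobolev norm that measures half a derivative at large scales. A smoothed $1/z$ has finite norm, and the functions of finite norm form an algebra $\B$. The function $f$ may have a large norm in $\B$, so we adjoin it at unit cost and work in $\B+f\B$. The use of the Fourier transform of a smoothed $1/z$ is inspired by the estimate of Bhatia, Davis and McIntosh~\cite{BDM} for Sylvester equations with normal coefficients, which is likewise independent of the shape of the spectra.

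The argument, given in Appendix~\ref{app:lin}, uses only that $f$ is analytic and bounded near $\K$. For example, by Bernstein's ellipse bound on segments, a polynomial of degree $d$ bounded by $1$ on a convex set of diameter $D$ is $O(1)$ within distance $D/d^2$ of that set. We therefore also recover the query bound $O((\alpha_Ad^2/D)\log(1/\eps))$ of \cite{NTOBE}, with normalization factor $O(1)$.

%=====================================================================
\section{Optimality of the query complexity}\label{sec:lower}

Suppose the two regions contain disks of radius $\Theta(\delta)$ at distance $\Theta(\delta)$ from each other, well inside $\{|z|\le\alpha_A\}$. This covers a splitting along the imaginary axis, and along the unit circle when $\alpha_A\ge10$. For small $\delta$ and $\eps$, Appendix~\ref{app:lower} shows that every algorithm makes
\begin{equation}\label{eq:lower}
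\Omega\Bigl(\frac{cp\,\alpha_A}{\delta}\Bigl(1+\frac{cp}{\alpha\log(\alpha/p)}\Bigr)\log\frac1\eps\Bigr)
\end{equation}
queries. This matches \eqref{eq:main} for $\alpha=\Theta(p)$ and for $\alpha=\Omega(cp)$, and is within a factor $O(\log c)$ of it in between. In particular, at the optimal normalization the complexity is $\Theta\bigl((c^2p\,\alpha_A/\delta)\log(1/\eps)\bigr)$.

The two terms come from two families of small matrices, each with a single variable entry. In one family the projector has a pole at distance $O(\delta/(cp))$ from the promised inputs. In the other it changes linearly, with slope $\Omega(c^2p^2/\delta)$. The amplitudes of a query algorithm give bounded polynomials in the variable entry~\cite{BBCMW}, and such a polynomial needs high degree to imitate either behavior.

%=====================================================================
\section{Quantum oblique eigenprojection without a spectral gap}\label{sec:gapfree}

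Now let $A$ be diagonalizable, and allow eigenvalues outside $\Kin\cup\Kout$. The square pencil is singular at the poles of $f$, and an eigenvalue may now fall on one of them. The same difficulty affects every fixed contour.

We avoid it by letting $g$ in \eqref{eq:division} range over band-limited functions, which need not be analytic. By the uncertainty principle, such a function cannot concentrate near the zero of $z-\mu$. The resulting pencil has more rows than columns, and its least singular value is $\Omega(1)$ at \emph{every} $|\mu|\le R$. We take $f$ to be a band-limited smoothing of the indicator. For $\mu\in\Kin\cup\Kout$, the equation $P(\mu)(g,a)=f$ can be solved up to an exponentially small residual, with $a$ equal to $1$ or $0$ as required. The pseudoinverse of $P(A)$ finds this solution on each corresponding eigenvector, and we obtain an operator $F$ with
\begin{equation}\label{eq:right}
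F\Pin=\Pin,\qquad F\Pout=0.
\end{equation}
Running the construction on $A^\dagger$ gives instead
\begin{equation}\label{eq:left}
\Pin F=\Pin,\qquad \Pout F=0.
\end{equation}
Either condition forces $F=\Pin$ when the two regions contain the whole spectrum. The proof is in Appendix~\ref{app:gapfree}.

%=====================================================================
\section{Applications}\label{sec:app}

Both algorithms can be combined with amplitude amplification. Appendix~\ref{app:app} gives the costs.

\subsection{Eigenstate preparation for arbitrary regions}

Given a state with $\norm{\Pin|\psi_0\rangle}\ge\eta$, we prepare its normalized projection with $O(p/\eta)$ preparations of $|\psi_0\rangle$. The number of queries to $A$ has the polynomial scaling obtained in \cite{DS} for a disk, with a single logarithm. The target eigenvalues can now be any subset of the spectrum satisfying the promise, even if they surround unwanted ones.

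\subsection{Eigenvalue filtering without a gap}

A large system may have exponentially small eigenvalue spacings, so that no useful gap exists. For a diagonalizable input, the operator in \eqref{eq:left} still removes the $\Kout$ component of any state and preserves its $\Kin$ component. If $\Kout$ consists of all points at distance at least $\delta$ from $\Kin$, this prepares a combination of eigenvectors with eigenvalues within $\delta$ of the target. The cost is linear in $1/\delta$, where $\delta$ is now a resolution chosen by the user.

%=====================================================================
\section{Discussion}

We have given a query bound for oblique eigenprojection that holds for regions of any shape, shown that it is tight, and removed the gap assumption for diagonalizable inputs.

These results concern queries. Our pencils have dimension polynomial in $\alpha_A/\delta$ and in the logarithms of the other parameters, independently of the dimension of $A$. They therefore need polynomially many gates per query. Their entries depend only on the regions and the given bounds, but we have not analyzed the classical cost of computing them. The circulant pencil for the disk needs far fewer gates, and a comparably structured pencil for general regions would be useful.

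Several questions remain. For general regions we use complete spectral sets, and we do not know whether scalar ones give the same bound. The gap-free algorithm achieves \eqref{eq:right} or \eqref{eq:left}, and we have not achieved both with one operator at this cost. We also do not know whether its second logarithm is necessary.

%=====================================================================
\appendix
\section{Block encoding the inverse of a pencil}\label{app:pencil}

This appendix makes Section~\ref{sec:pencil} precise. From here on, $C$ denotes an absolute constant that may change from line to line. We write $\N_r(\K)=\{z:\operatorname{dist}(z,\K)<r\}$.

\subsection{Complete spectral sets}

\begin{definition}
A compact set $\K$ containing the spectrum of $A$ is a complete spectral set with constant $c$ if
\[
\norm{G(A)}\le c\max_{z\in\K}\norm{G(z)}
\]
for every matrix-valued function $G$, of any size, analytic near $\K$. Here $G(A)=\sum_{j,k}|j\rangle\langle k|\otimes G_{jk}(A)$.
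\end{definition}

The numerical range is such a set with $c=1+\sqrt2$~\cite{CP}. If $A=V\Lambda V^{-1}$ with $\Lambda$ diagonal, conjugating by $I\otimes V$ shows that the spectrum is one with $c=\norm V\norm{V^{-1}}$. Enlarging the set preserves the property.

\begin{lemma}[Union of the two sets]\label{lem:union}
Under the $(c,p)$ promise, $\Kin\cup\Kout$ is a complete spectral set for $A$ with constant $3cp$.
\end{lemma}

\begin{proof}
Write $G(A)=G(A)(I\otimes\Pin)+G(A)(I\otimes\Pout)$, apply the promise on each image, and use $\norm{\Pout}\le1+p\le2p$.
\end{proof}

\subsection{Inversion and preconditioning}

\begin{lemma}[Pseudoinversion~\cite{GSLW}]\label{lem:inv}
Let $M$ have full column rank, with $\norm{M^+}\le\beta$. Given a block encoding of $M/\alpha_M$, one can block encode the pseudoinverse $M^+$ with normalization factor $2\beta$ and accuracy $\eps$ using $O(\alpha_M\beta\log(1/\eps))$ queries.
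\end{lemma}

The next statement is the preconditioning step of \cite{DS}, written for an arbitrary pencil.

\begin{proposition}[Choice of normalization]\label{prop:precond}
Let $P$ be a square pencil with $\norm{P_0}+\alpha_A\norm{P_1}\le\ell$ and $\norm{P(A)^{-1}}\le\beta$. Let $u,v$ be unit vectors and $F=(u^\dagger\otimes I)P(A)^{-1}(v\otimes I)$. For every positive $\alpha\ge3\norm F$, one can block encode $F$ with normalization factor $\alpha$ and accuracy $\eps$ using $O(\ell\beta(1+\beta/\alpha)\log(1/\eps))$ queries.
\end{proposition}

\begin{proof}
If $\alpha\ge18\beta$, apply Lemma~\ref{lem:inv} to $P(A)$ and scale the result down. Otherwise put $t=\alpha/(18\beta)$ and $T_u=tuu^\dagger+(I-uu^\dagger)$, and define $T_v$ in the same way. These are contractions, so $\widetilde P=T_vPT_u$ obeys the same bound $\ell$. Splitting $\widetilde P(A)^{-1}$ into four blocks along $u$ and $v$ gives
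\[
\norm{\widetilde P(A)^{-1}}\le\frac{\norm F}{t^2}+\frac{2\beta}{t}+\beta\le\frac{\alpha/3+3\beta t}{t^2}=\frac{\alpha}{2t^2}.
\]
Lemma~\ref{lem:inv} block encodes this inverse with normalization factor $\alpha/t^2=324\beta^2/\alpha$, at the stated cost. Its $(u,v)$ block is $F/t^2$, so the corresponding block of the circuit approximates $F/\alpha$.
\end{proof}

%=====================================================================
\section{Well-conditioned linearization}\label{app:lin}

This appendix proves the claims of Section~\ref{sec:geometry}.

\subsection{An algebra of functions on the plane}

Identify $\C$ with $\mathbb R^2$, with scalar product $\xi\cdot z$. Put $w(\xi)=|\xi|+|\xi|^3$, and let $\B$ be the Hilbert space of functions
\[
b(z)=b_\infty+\int e^{i\xi\cdot z}\,\widehat b(\xi)\,d\xi,
\qquad
\norm b_\B^2=|b_\infty|^2+\int|\widehat b(\xi)|^2w(\xi)\,d\xi<\infty .
\]
Since $\int w^{-1}d\xi=\pi^2$, the Cauchy--Schwarz inequality gives $\norm{\widehat b}_1\le\pi\norm b_\B$. Thus $b$ is continuous and tends to $b_\infty$ at infinity. The norm is invariant under translation. We say that $b$ has \emph{bandwidth} $\sigma$ if $\widehat b$ vanishes for $|\xi|>\sigma$. Bandwidths add under multiplication.

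Below, $H^2$ is the space of functions whose derivatives up to order two lie in $L^2$, and $\partial,\bar\partial$ are the Wirtinger derivatives.

\begin{lemma}[Properties of $\B$]\label{lem:algebra}\leavevmode
\begin{enumerate}
\item $\norm b_\infty\le C\norm b_\B$ and $\norm{bb'}_\B\le C\norm b_\B\norm{b'}_\B$.
\item $\norm b_\B\le C\norm b_{H^2}$. In particular, $\norm b_\B\le C\norm b_2$ if $b\in L^2$ has bandwidth $2$.
\item Let $\psi$ be smooth and radial, with $\psi(0)=1$ and $\partial\psi\in H^2$. Then $q_\psi=(1-\psi)/z$ lies in $\B$ and $\norm{q_\psi}_\B\le4\norm{\partial\psi}_\B$. If $\psi$ has bandwidth $1$, so does $q_\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The supremum bound follows from the bound on $\norm{\widehat b}_1$. Since $\sqrt{w(\xi+\xi')}\le2\sqrt{w(\xi)}+2\sqrt{w(\xi')}$, Young's inequality gives
\[
\norm{\sqrt w\,(\widehat b*\widehat{b'})}_2\le2\norm{\sqrt w\,\widehat b}_2\norm{\widehat{b'}}_1+2\norm{\widehat b}_1\norm{\sqrt w\,\widehat{b'}}_2 .
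\]
The terms of $bb'$ containing $b_\infty$ or $b'_\infty$ are bounded directly. This proves part 1. Part 2 follows from Plancherel's theorem and $w\le2(1+|\xi|^4)$.

For part 3, a radial function satisfies $z\partial\psi=\bar z\bar\partial\psi$, so $\frac{d}{dt}\psi(tz)=2z(\partial\psi)(tz)$. Hence
\[
q_\psi(z)=-2\int_0^1(\partial\psi)(tz)\,dt .
\]
If $b_\infty=0$ and $0<t\le1$, then
\[
\norm{b(t\,\cdot)}_\B^2=t^{-2}\int|\widehat b(\xi)|^2w(t\xi)\,d\xi\le t^{-1}\norm b_\B^2 ,
\]
and this dilation does not increase the bandwidth. The claims follow because $\int_0^1t^{-1/2}dt=2$.
\end{proof}

\subsection{Division with remainder}

Let $\Omega\subseteq\C$ be open and let $f$ be a function with $|f|\le2$ on $\Omega$. For $h:\Omega\to\C$ define
\[
\norm h_f^2=\inf\bigl\{\norm{b_0}_\B^2+\norm{b_1}_\B^2:\ h=b_0+fb_1\text{ on }\Omega\bigr\}.
\]
On the functions for which it is finite, this is the norm of a quotient of $\B\oplus\B$ by a closed subspace. It therefore comes from an inner product. The definition and Lemma~\ref{lem:algebra} give, for $b\in\B$,
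\begin{equation}\label{eq:fnorm}
\norm b_f,\ \norm{fb}_f\le\norm b_\B,\qquad
\sup_\Omega|h|\le C\norm h_f,\qquad
\norm{bh}_f\le C\norm b_\B\norm h_f .
\end{equation}
In particular $\norm1_f,\norm f_f\le1$.

\begin{lemma}[Division]\label{lem:division}
Let $h=(z-\mu)g+a$ on $\Omega$, where $a\in\C$ and $\norm h_f<\infty$. Assume that either
\begin{enumerate}
\item[(i)] $\Omega$ contains the disk $|z-\mu|<2$ and $g$ is analytic there, or
\item[(ii)] $\Omega=\C$ and $g\in\B$ has bandwidth $2$.
\end{enumerate}
Then $|a|+\norm g_f\le C\norm h_f$.
\end{lemma}

\begin{proof}
Since $a=h(\mu)$, the quantities $|a|$, $\norm{h-a}_f$ and $S=\sup_\Omega|h-a|$ are at most $C\norm h_f$. Fix once and for all a smooth radial function $\phi$ with compact support in the open unit disk and $\phi(0)=1$. On $\Omega$,
\[
g=(h-a)\,q_\phi(z-\mu)+\phi(z-\mu)\,g .
\]
The first term has norm at most $C\norm h_f$, by \eqref{eq:fnorm} and Lemma~\ref{lem:algebra}(3). For the second term, Lemma~\ref{lem:algebra}(2) shows that it is enough to bound the derivatives of $g$ of order at most two by $CS$ on $|z-\mu|\le1$.

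In case (i), $|g|\le S$ on the circle $|z-\mu|=3/2$, and Cauchy's estimates apply.

In case (ii), Bernstein's inequality~\cite[Chapter 11]{Boas} bounds each directional derivative of a bounded function of bandwidth $2$ by twice its supremum. We have $|g|\le4S$ where $|z-\mu|\ge1/4$, and every point is within $1/4$ of that set. Thus $\norm g_\infty\le4S+\frac12\norm g_\infty$, so $\norm g_\infty\le8S$. Bernstein's inequality then bounds the first and second derivatives.
\end{proof}

We now turn this lemma into a pencil. Fix $R\ge1$ and a finite-dimensional space $\mathcal D$ of functions $g$ on $\Omega$ with $\norm g_f,\norm{zg}_f<\infty$. Define the Hilbert spaces
\begin{align*}
\mathcal X&=\mathcal D\oplus\C, & \norm{(g,a)}^2&=\norm g_f^2+R^{-2}\norm{zg}_f^2+|a|^2,\\
\mathcal Y&=\mathcal D+z\mathcal D+\C1+\C f, & \norm h&=\norm h_f .
\end{align*}
Let $P(\mu):\mathcal X\to\mathcal Y$ be the map \eqref{eq:division}, written in orthonormal bases, and put $u=(0,1)$ and $v=f$. We call this the \emph{division pencil} of $(\Omega,f,\mathcal D)$. Its coefficients are $P_0(g,a)=zg+a$ and $P_1(g,a)=-g$, so
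\begin{equation}\label{eq:size}
\norm{P_0}+R\norm{P_1}\le3R,\qquad\norm u=1,\qquad\norm v\le1 .
\end{equation}
Suppose $|\mu|\le R$ and Lemma~\ref{lem:division} applies at $\mu$ to every $g\in\mathcal D$. The identity $zg=\mu g+h-a$ then gives $\norm{zg}_f\le CR\norm h_f$, and hence
\begin{equation}\label{eq:below}
\norm x\le C\norm{P(\mu)x}\qquad\text{for all }x\in\mathcal X .
\end{equation}

\begin{theorem}[Well-conditioned linearization]\label{thm:lin}
Let $R\ge1$ and let $\K\subseteq\{|z|\le R\}$ be nonempty and compact. Let $f$ be a rational function of degree $n$, finite at infinity, with $|f|\le2$ on $\N_2(\K)$. There are unit vectors $u,v$ and a square pencil of dimension $n+2$, with $\norm{P_0}+R\norm{P_1}\le3R$, such that
\[
\norm{P(\mu)^{-1}}\le C,\qquad u^\dagger P(\mu)^{-1}v=f(\mu)\qquad(\mu\in\K).
\]
The second identity holds on a neighborhood of $\K$, and $C$ is independent of $\K$, $R$, $f$ and $n$.
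\end{theorem}

\begin{proof}
Let $\Omega=\N_2(\K)$ and let $d$ be the denominator of $f$ in lowest terms. Then $\deg d=n$, and $d$ has no zero on $\overline\Omega$ because $f$ is bounded on $\Omega$. Take $\mathcal D=\{r/d:\deg r<n\}$, so that $\mathcal Y=\{r/d:\deg r\le n\}$. Every element of $\mathcal Y$ agrees on $\Omega$ with a smooth function of compact support, so it has finite norm.

Both $\mathcal X$ and $\mathcal Y$ have dimension $n+1$. Case (i) of Lemma~\ref{lem:division} holds at each $\mu\in\K$, so \eqref{eq:below} gives $\norm{P(\mu)^{-1}}\le C$. For $\mu$ near $\K$ the pencil is still invertible, and evaluating $(z-\mu)g+a=f$ at $z=\mu$ gives $u^\dagger P(\mu)^{-1}v=a=f(\mu)$. To make $v$ a unit vector, replace $P,u,v$ by $P\oplus1$, $u\oplus0$ and $v\oplus\sqrt{1-\norm v^2}$.
\end{proof}

\subsection{Eigenprojection for arbitrary regions}

We use the standard proof of Runge's theorem, keeping track of the degree.

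\begin{lemma}[Rational approximation]\label{lem:runge}
Let $R\ge1$, let $\K\subseteq\{|z|\le R\}$, and let $f$ be analytic with $|f|\le1$ on $\N_6(\K)$. For $0<\eta\le1/2$ there is a rational function $r$ of degree $O(R^2\log(R/\eta))$, vanishing at infinity, with $|f-r|\le\eta$ on $\N_2(\K)$.
\end{lemma}

\begin{proof}
The union of the closed unit lattice squares meeting $\N_4(\K)$ lies in $\N_6(\K)$. Its boundary consists of $O(R^2)$ unit segments, each at distance at least $2$ from $\N_2(\K)$. Write $f(z)$ as the Cauchy integral over this boundary. On a segment with midpoint $\zeta_0$, expand
\[
\frac1{\zeta-z}=-\sum_{k\ge0}\frac{(\zeta-\zeta_0)^k}{(z-\zeta_0)^{k+1}} .
\]
The ratio of this series is at most $1/4$ in modulus for $z\in\N_2(\K)$. Keeping $O(\log(R/\eta))$ terms on every segment gives $r$.
\end{proof}

\begin{theorem}[Piecewise analytic functions]\label{thm:function}
Let $\K\subseteq\{|z|\le\alpha_A\}$ be a complete spectral set for $A$ with constant $\gamma$. Let $0<\delta\le\alpha_A$, and let $f$ be analytic with $|f|\le1$ on $\N_\delta(\K)$, which need not be connected. For every positive $\alpha\ge4\norm{f(A)}$, one can block encode $f(A)$ with normalization factor $\alpha$ and accuracy $\eps$ using
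\[
O\Bigl(\frac{\gamma\,\alpha_A}{\delta}\Bigl(1+\frac\gamma\alpha\Bigr)\log\frac1\eps\Bigr)
\]
queries.
\end{theorem}

\begin{proof}
Multiply $A$ and the plane by $6/\delta$. The oracle is unchanged, and its normalization factor becomes $R=6\alpha_A/\delta$. Take $r$ from Lemma~\ref{lem:runge} with $\eta=\min\{1/2,\alpha\eps/(6\gamma)\}$. Then $|r|\le2$ on $\N_2(\K)$ and $\norm{r(A)-f(A)}\le\alpha\eps/6$. In particular $\norm{r(A)}\le\alpha/3$.

Let $P$ be the pencil that Theorem~\ref{thm:lin} gives for $r$. The matrix function $G(z)=P(z)^{-1}$ is analytic near $\K$, and $G(A)=P(A)^{-1}$ because the functional calculus is multiplicative. Hence $\norm{P(A)^{-1}}\le C\gamma$, and the $(u,v)$ block of $P(A)^{-1}$ is $r(A)$. Apply Proposition~\ref{prop:precond} with $\ell=3R$, $\beta=C\gamma$ and accuracy $\eps/2$.
\end{proof}

\begin{theorem}[Quantum oblique eigenprojection for arbitrary regions]\label{thm:main}
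Let $\Kin,\Kout\subseteq\{|z|\le\alpha_A\}$ be nonempty compact sets at distance at least $\delta>0$, and let $A$ satisfy the $(c,p)$ promise. For every $\alpha\ge4p$, one can block encode $\Pin$ with normalization factor $\alpha$ and accuracy $\eps$ using
\[
O\Bigl(\frac{cp\,\alpha_A}{\delta}\Bigl(1+\frac{cp}{\alpha}\Bigr)\log\frac1\eps\Bigr)
\]
queries to the block encoding of $A/\alpha_A$. The implied constant is absolute.
\end{theorem}

\begin{proof}
The open sets $\N_{\delta/2}(\Kin)$ and $\N_{\delta/2}(\Kout)$ are disjoint. The function equal to $1$ on the first and $0$ on the second is analytic on their union, and its value at $A$ is $\Pin$. Apply Theorem~\ref{thm:function} with $\delta/2\le\alpha_A$ in place of $\delta$, and with $\gamma=3cp$ from Lemma~\ref{lem:union}.
\end{proof}

\subsection{The disk with scalar spectral sets}

The hypothesis of \cite[Theorem 2]{DS} uses scalar spectral sets. Applied to monomials, it gives
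\begin{equation}\label{eq:powers}
\norm{A^k\Pin},\ \norm{A^{-k}\Pout}\le\gamma(1-\delta)^k\qquad(k\ge0)
\end{equation}
with $\gamma=2cp$. Here the spectrum is split by the unit circle, and negative powers are taken on the image of $\Pout$. This weaker condition already implies \eqref{eq:main}. The proof keeps the circulant matrix of \cite{DS} and bounds its first row and column by a sum of squares. An estimate of the same kind is used in \cite{NTOBE}.

\begin{proposition}[Unit disk]\label{prop:disk}
Assume \eqref{eq:powers}, $0<\delta<1$, $\alpha_A\ge1$ and $\norm{\Pin}\le p$. For every $\alpha\ge4p$, one can block encode $\Pin$ with normalization factor $\alpha$ and accuracy $\eps$ using $O\bigl(\frac{\gamma\alpha_A}{\delta}(1+\frac\gamma\alpha)\log\frac1\eps\bigr)$ queries.
\end{proposition}

\begin{proof}
Put $G_k=A^k\Pin$ for $k\ge0$ and $G_k=-A^k\Pout$ for $k<0$. Then $G_k-AG_{k-1}$ equals $I$ for $k=0$ and vanishes otherwise. For the cyclic shift $Z$ on $\C^n$ it follows that
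\[
(I-Z\otimes A)^{-1}=\sum_{m=0}^{n-1}Z^m\otimes S_m,\qquad S_m=\sum_{j\in\mathbb Z}G_{m+jn}.
\]
For $n\ge1/\delta$, summing geometric series gives
\[
\sum_m\norm{S_m}\le\frac{2\gamma}\delta,\qquad\norm{S_m}\le4\gamma,\qquad\norm{S_0-\Pin}\le4\gamma e^{-n\delta}.
\]
So the first block row and the first block column have norm at most $(\sum_m\norm{S_m}^2)^{1/2}\le\gamma\sqrt{8/\delta}$.

Let $T=\operatorname{diag}(\sqrt\delta,1,\dots,1)$ and $P(z)=\delta^{-1}T(I-zZ)T$. The top-left block of $P(A)^{-1}$ is $S_0$, and splitting into four blocks gives $\norm{P(A)^{-1}}\le4\gamma+2\sqrt8\,\gamma+2\gamma\le12\gamma$. Choose $n$ so that $\norm{S_0-\Pin}\le\alpha\eps/6$, and apply Proposition~\ref{prop:precond} with $\ell=2\alpha_A/\delta$ and accuracy $\eps/2$.
\end{proof}

%=====================================================================
\section{Query lower bound}\label{app:lower}

This appendix proves the claims of Section~\ref{sec:lower}.

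\subsection{Growth of polynomials}

\begin{lemma}\label{lem:growth}
Let $0<x_0\le x_1$, $Q\ge0$ and $0<\eps<\beta$. Suppose a polynomial $\Psi$ satisfies $|\Psi|\le\eps$ on $[-x_0,x_0]$, $|\Psi(x_1)|\ge\beta$, and $|\Psi(x)|\le2(1+|x|/x_1)e^{Q|x|}$ on $\C$. Then
\[
3Qx_1\ge\frac{\ln(\beta/\eps)}{\log_2(2x_1/x_0)}-\ln\frac8\beta .
\]
\end{lemma}

\begin{proof}
Let $M(\rho)$ be the maximum of $|\Psi(x_0(\omega+\omega^{-1})/2)|$ over $|\omega|=\rho$, and put $\rho_1=2x_1/x_0$. We have $M(1)\le\eps$. The ellipse for $\rho_1$ encloses $x_1$, so $M(\rho_1)\ge\beta$. The ellipse for $2\rho_1$ lies in $|x|\le3x_1$, so $M(2\rho_1)\le8e^{3Qx_1}$. By Hadamard's three-circle theorem, $\ln M$ is convex in $\log_2\rho$. Therefore
\[
\ln\frac{M(2\rho_1)}{M(\rho_1)}\ge\frac1{\log_2\rho_1}\ln\frac{M(\rho_1)}{M(1)},
\]
and substituting the three bounds proves the lemma.
\end{proof}

\subsection{Two families of inputs}

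In this subsection the regions are $\Kin=\{|z-1|\le1/8\}$ and $\Kout=\{|z|\le1/8\}$. Let $c,p\ge2$, put $a=c/64$ and $b=p/4$, and let $\theta>0$ be a sufficiently small absolute constant. Define
\[
B=\begin{bmatrix}1&a&ab\\0&1&b\\0&0&0\end{bmatrix},
\quad\text{so that}\quad
(zI-B)^{-1}=\begin{bmatrix}\frac1{z-1}&\frac a{(z-1)^2}&\frac{ab}{(z-1)^2}\\[2pt]0&\frac1{z-1}&\frac b{z(z-1)}\\[2pt]0&0&\frac1z\end{bmatrix}.
\]
The generalized eigenspace of $B$ for $1$ is spanned by $e_1,e_2$, and its kernel is spanned by $(0,-b,1)^{\mathsf T}$. Both Riesz projectors have norm $\sqrt{1+b^2}\le0.56\,p$.

\begin{lemma}[A nearby pole]\label{lem:pole}
If $s=aby\in[\theta,3\theta]$, then $B+ye_3e_1^{\mathsf T}$ satisfies the $(c,p)$ promise, and the $(2,3)$ entry of $\Pin$ is $b/(1-s)$. For $c=2$, this matrix is diagonalizable with condition number at most $Cp$.
\end{lemma}

\begin{proof}
Since $a\ge1/32$ and $b\ge1/2$, the numbers $y$, $ay$ and $s/a$ are at most $C\theta$. The matrix has right null vector $(0,-b,1)^{\mathsf T}$ and left null vector $(-y,ay,1)$, and their product is $1-s$. The plane $\xi_3=y\xi_1-ay\xi_2$ is therefore an invariant complement of the right null vector. The coordinates $(\xi_1,\xi_2)$ on this plane distort norms by a factor at most $1+C\theta$. In these coordinates the matrix acts as $I+N$, where
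\[
N=\begin{bmatrix}s&a(1-s)\\s/a&-s\end{bmatrix},\qquad N^2=sI,\qquad\norm N\le a+C\theta .
\]
Its eigenvalues $1\pm\sqrt s$ are within $1/16$ of $1$. Hence
\[
\Pin=I-\frac{(0,-b,1)^{\mathsf T}(-y,ay,1)}{1-s}.
\]
This has the stated entry, and comparison with $y=0$ gives $\norm{\Pin}\le0.56\,p+C\theta p\le p$.

Let $G$ be analytic near $\Kin$ with $\norm G\le1$ on $\Kin$. Then $\norm{G'}\le16$ for $|z-1|\le1/16$, and
\[
G(I+N)=\frac{G(1+\sqrt s)+G(1-\sqrt s)}2\otimes I+\frac{G(1+\sqrt s)-G(1-\sqrt s)}{2\sqrt s}\otimes N .
\]
The inner block thus has constant at most $(1+C\theta)(1+c/4+C\theta)\le c$. The outer block is the scalar $0$.

For $c=2$ the eigenprojections $(I\pm N/\sqrt s)/2$ of $N$ are bounded by an absolute constant. The full matrix then has three simple eigenvalues, with eigenprojections of norm at most $Cp$. Unit eigenvectors give the stated condition number.
\end{proof}

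\begin{lemma}[A steep slope]\label{lem:slope}
If $|y|\le\theta/(c^2p)$, then
\[
W(y)=\begin{bmatrix}I-B&ye_3e_1^{\mathsf T}\\0&B\end{bmatrix}
\]
satisfies the $(c,p)$ promise, and the $(1,6)$ entry of $\Pin$ is $2a^2b^2y$.
\end{lemma}

\begin{proof}
The eigenvalues are $0$ and $1$. The resolvent depends on $y$ only through its upper-right block, which is $y\,\mathbf c(z)\mathbf r(z)$ with
\[
\mathbf c(z)=\Bigl(-\frac{ab}{z^2},\,-\frac b{z(z-1)},\,\frac1{z-1}\Bigr)^{\mathsf T},\qquad
\mathbf r(z)=\Bigl(\frac1{z-1},\,\frac a{(z-1)^2},\,\frac{ab}{(z-1)^2}\Bigr).
\]
The residue of $-a^2b^2y/(z^2(z-1)^2)$ at $1$ is $2a^2b^2y$, which is the stated entry. On the two boundary circles, $\mathbf c$ and $\mathbf r$ have norm at most $Ccp$. So $\norm{\Pin}\le0.56\,p+C|y|c^2p^2\le p$.

Fix $j\in\{0,1\}$, and let $\Pi_j(y)$ be the Riesz projector of $W(y)$ for $j$. Let $G$ be matrix-valued and analytic near $\{|z-j|\le1/8\}$, with norm at most $1$ on this disk, and extend it by zero near the other disk. Take a unit vector $\xi$ in the image of $I\otimes\Pi_j(y)$. Its lower block lies in the generalized eigenspace of $I\otimes B$ for $j$. On the span of $e_1,e_2$ the functional $\mathbf r(z)$ has norm at most $Cc$, and on the kernel of $B$ it vanishes. Cauchy's formula therefore gives
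\[
\norm{G(W(y))\xi-G(W(0))\xi}\le C|y|c^2p\le\tfrac15 .
\]
Taking $G=I$ near $j$ shows that $\norm{(I\otimes\Pi_j(0))\xi}\le6/5$.

On the image of $\Pi_j(0)$, the matrix $W(0)$ is the orthogonal direct sum of the scalar $j$ and a $2\times2$ Jordan block with off-diagonal entry $\pm a$. There $G(W(0))$ has norm at most $\norm{G(j)}+a\norm{G'(j)}\le1+8a\le5c/8$. Since $G(W(0))=G(W(0))(I\otimes\Pi_j(0))$, we conclude that $\norm{G(W(y))\xi}\le\frac65\cdot\frac{5c}8+\frac15\le c$.
\end{proof}

\subsection{Lower bound for oblique eigenprojection}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\Kin$ and $\Kout$ contain the closed disks of radius $\Delta/8$ about $\lambda_1$ and $\lambda_0$, respectively, where $\Delta=|\lambda_1-\lambda_0|$ and $|\lambda_0|\le\alpha_A/4$. Suppose
\[
c,p\ge2,\qquad C_0\,cp\,\Delta\le\alpha_A,\qquad\alpha\ge4p,\qquad\eps\le(p/\alpha)^{C_0}.
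\]
Fix a dimension of at least $6$. Consider a circuit that block encodes $\Pin$ with normalization factor $\alpha$ and accuracy $\eps$, for every $A$ satisfying the $(c,p)$ promise and every block encoding of $A/\alpha_A$ with three ancilla qubits. Its number of queries is
\[
Q=\Omega\Bigl(\frac{\alpha_A}{\Delta}\Bigl(cp+\frac{c^2p^2}{\alpha\log(\alpha/p)}\Bigr)\log\frac1\eps\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\widehat A(y)$ be either family above, padded with a zero block to the required dimension. Let $y_*$ be the midpoint of its parameter interval, and put
\[
A(x)=\lambda_0I+(\lambda_1-\lambda_0)\,\widehat A\Bigl(y_*+\frac{\alpha_Ax}{2\Delta}\Bigr)=A(0)+\frac{\alpha_A}2\,xE,\qquad\norm E=1 .
\]
Whenever $\widehat A$ satisfies the promise for the two standard disks, $A(x)$ satisfies it for $\Kin$ and $\Kout$, with the same projector. Also $\norm{A(0)}\le\alpha_A/4+Ccp\Delta\le\alpha_A/2$ if $C_0$ is large enough.

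Take a fixed unitary dilation of $2A(0)/\alpha_A$, and a fixed unitary dilation of $E$ tensored with a one-qubit rotation by an angle $\vartheta$. Their linear combination with equal weights block encodes $A(\cos\vartheta)/\alpha_A$ using three ancilla qubits. The entries of this oracle are affine in $\cos\vartheta$ and $\sin\vartheta$. Each entry of the circuit is therefore a trigonometric polynomial of degree at most $Q$, bounded by $1$ for all real $\vartheta$.

Averaging an entry over $\pm\vartheta$ gives a polynomial $\Phi$ in $x=\cos\vartheta$, of degree at most $Q$, with $|\Phi|\le1$ on $[-1,1]$. It is within $\eps$ of the corresponding entry of $\Pin/\alpha$ whenever $x\in[-1,1]$ and the promise holds. Bernstein's bound for a polynomial outside $[-1,1]$ gives
\[
|\Phi(x)|\le\bigl(|x|+\sqrt{1+|x|^2}\bigr)^Q\le e^{Q|x|}\qquad(x\in\C).
\]

For the first term, use Lemma~\ref{lem:pole} and the $(2,3)$ entry. Here $s(x)=2\theta+ab\,\alpha_Ax/(2\Delta)$. Put
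\[
x_0=\frac{2\theta\Delta}{ab\,\alpha_A}\le1,\qquad x_1=\frac{2(1-2\theta)\Delta}{ab\,\alpha_A},\qquad\Psi(x)=(1-s(x))\Phi(x)-\frac b\alpha .
\]
The promise holds on $[-x_0,x_0]$, so $|\Psi|\le\eps$ there. Since $1-s(x)=(1-2\theta)(1-x/x_1)$, Lemma~\ref{lem:growth} applies with $\beta=b/\alpha$. The ratio $x_1/x_0$ is constant, and $\ln(8/\beta)\le(C/C_0)\ln(1/\eps)$. For large $C_0$ we obtain $Qx_1=\Omega(\log(1/\eps))$, which is the first term.

For the second term, use Lemma~\ref{lem:slope} and the $(1,6)$ entry. Put
\[
x_0=\frac{2\theta\Delta}{c^2p\,\alpha_A}\le1,\qquad x_1=\frac{2\alpha\Delta}{a^2b^2\alpha_A},\qquad\Psi(x)=\Phi(x)-\frac{2x}{x_1}.
\]
Again $|\Psi|\le\eps$ on $[-x_0,x_0]$, and now $x_1/x_0=2^{16}\alpha/(\theta p)$. If $x_1>1$, the second term of the theorem is $O(\log(1/\eps))$ and is covered by the first. Otherwise $|\Psi(x_1)|\ge1$, and Lemma~\ref{lem:growth} applies with $\beta=1$. For large $C_0$ it gives $Qx_1=\Omega(\log(1/\eps)/\log(\alpha/p))$, which is the second term.
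\end{proof}

For the unit-circle problem of \cite{DS}, with $\delta\le1/2$ and $\alpha_A\ge10$, take $\lambda_1=1-2\delta$ and $\lambda_0=1+3\delta$. The first disk and the reciprocal of the second lie in $\{|z|\le1-\delta\}$, so the hard inputs satisfy the hypotheses of \cite[Theorem 2]{DS}. This gives \eqref{eq:lower} for their problem.

The first term uses only Lemma~\ref{lem:pole}. Taking $c=2$ and $p=\kappa/C$, it gives $\Omega((\kappa\alpha_A/\Delta)\log(1/\eps))$ for inputs that are diagonalizable with condition number at most $\kappa$. This holds at normalization factor $O(\kappa)$, provided $\kappa$, $\alpha_A/(\kappa\Delta)$ and $1/\eps$ exceed suitable constants. Thus \eqref{eq:gapfree} is optimal up to the factor $\log(\kappa/\eps)$.

%=====================================================================
\section{Rectangular pencils and removal of the gap}\label{app:gapfree}

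This appendix proves the claims of Section~\ref{sec:gapfree}.

\subsection{A pencil that is injective everywhere}

\begin{lemma}[Band-limited kernel]\label{lem:kernel}
For an integer $m\ge3$, let $\psi(z)=\bigl(\frac{\sin(|z|/2m)}{|z|/2m}\bigr)^{2m}$. This function is smooth and radial, has bandwidth $1$, and satisfies $0\le\psi\le1=\psi(0)$. Moreover,
\[
1\le\int\psi\le Cm^2,\qquad\tau:=\int_{|z|\ge4m}\psi\le Cm\,4^{-m},\qquad\norm\psi_\B,\ \norm{q_\psi}_\B\le Cm .
\]
\end{lemma}

\begin{proof}
The function $\sin|z|/|z|$ is the average of $e^{i\xi\cdot z}$ over the points $(\xi,\xi_3)$ of the unit sphere in $\mathbb R^3$. So $\psi$ is a product of $2m$ factors with frequencies at most $1/(2m)$. The integral bounds follow from $\psi\le(2m/|z|)^{2m}$ and from $\psi\ge(1-\frac1{24m^2})^{2m}\ge\frac12$ on the unit disk. Finally, $\norm{\partial\psi}_2\le\norm\psi_2\le Cm$, and Lemma~\ref{lem:algebra} gives the last two bounds.
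\end{proof}

\begin{proposition}[Rectangular linearization]\label{prop:tall}
Let $m\ge3$, and let $\Kin,\Kout\subseteq\{|z|\le R\}$ be nonempty compact sets at distance at least $16m$. Let $\chi$ equal $1$ on $\Kin$ and $0$ on $\Kout$. There are a pencil with $O(R^2m^2)$ rows and vectors $u,v$ satisfying \eqref{eq:size}, such that:
\begin{enumerate}
\item $\norm x\le C\norm{P(\mu)x}$ for all $x$ and all $|\mu|\le R$;
\item for each $\mu\in\Kin\cup\Kout$ there is $x_\mu$ with $u^\dagger x_\mu=\chi(\mu)$ and $\norm{P(\mu)x_\mu-v}\le Cm^22^{-m}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:kernel} and write $q=q_\psi$. Let $f$ be the convolution of $\psi/\!\int\!\psi$ with the indicator of $\N_{8m}(\Kin)$. Then $0\le f\le1$, and $f\in L^2$ has bandwidth $1$, so $f\in\B$. The open disk of radius $8m$ about $\mu$ lies in $\N_{8m}(\Kin)$ if $\mu\in\Kin$, and misses it if $\mu\in\Kout$. Therefore
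\begin{equation}\label{eq:flat}
|f(z)-\chi(\mu)|\le\tau\qquad(\mu\in\Kin\cup\Kout,\ |z-\mu|<4m).
\end{equation}

Let $\mathcal D$ be spanned by the functions $q'(z-\nu)$ and $f(z)q'(z-\nu)$. Here $q'$ ranges over the partial derivatives of $q$ of orders $0,\dots,m$, and $\nu$ over the lattice points with $|\nu|\le R+1$. These $O(R^2m^2)$ functions lie in $\B$ and have bandwidth $2$. Differentiating $zq=1-\psi$ shows that their products with $z$ also lie in $\B$. Let $P$ be the division pencil of $(\C,f,\mathcal D)$. Case (ii) of Lemma~\ref{lem:division} holds at every $\mu$, so \eqref{eq:below} proves part 1.

For part 2, write $\mu=\nu+\zeta$ with $\nu$ a lattice point and $|\zeta|\le1$. Let $\mathsf D=-\zeta\cdot\nabla$ and $\mathsf T=\sum_{j=0}^m\mathsf D^j/j!$. Both are Fourier multipliers. On elements of $\B$ with bandwidth $1$, the operator $\mathsf D$ has norm at most $1$, and $\mathsf T$ is within $1/(m+1)!$ of the translation $b\mapsto b(\cdot-\zeta)$. Leibniz's rule gives $\mathsf D^j(zq)=z\mathsf D^jq-j\zeta\mathsf D^{j-1}q$. Dividing by $j!$ and summing,
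\[
(z-\zeta)\,\mathsf Tq=1-\mathsf T\psi-\frac{\zeta\,\mathsf D^mq}{m!}=1-\psi(z-\zeta)+e(z),\qquad\norm e_\B\le\frac{Cm}{m!}.
\]
Put $g=(f-\chi(\mu))\,(\mathsf Tq)(z-\nu)\in\mathcal D$ and $x_\mu=(g,\chi(\mu))$. Then $u^\dagger x_\mu=\chi(\mu)$ and
\[
P(\mu)x_\mu-f=(f-\chi(\mu))\,e(z-\nu)-(f-\chi(\mu))\,\psi(z-\mu).
\]
By \eqref{eq:fnorm}, the first term has norm at most $2\norm e_\B\le Cm^22^{-m}$. The second term has bandwidth $2$, and by \eqref{eq:flat} its squared $L^2$ norm is at most $\tau^2\int\psi+\tau\le Cm^44^{-m}$. Lemma~\ref{lem:algebra}(2) and \eqref{eq:fnorm} finish the proof.
\end{proof}

\subsection{Eigenprojection without a gap}

\begin{theorem}[Quantum oblique eigenprojection without a spectral gap]\label{thm:gapfree}
Let $\Kin,\Kout\subseteq\{|z|\le\alpha_A\}$ be nonempty compact sets at distance at least $\delta>0$. Let $A=V\Lambda V^{-1}$, with $\Lambda$ diagonal and $\norm V\norm{V^{-1}}\le\kappa$, and make no assumption on the location of its eigenvalues. There is a matrix $F$ with $F\Pin=\Pin$ and $F\Pout=0$ that can be block encoded with normalization factor $O(\kappa)$ and accuracy $\eps$ using
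\[
O\Bigl(\frac{\kappa\,\alpha_A}{\delta}\log\frac\kappa\eps\log\frac1\eps\Bigr)
\]
queries. The circuit is determined by the two sets and by $\delta,\alpha_A,\kappa,\eps$. The same statement holds with the conditions $\Pin F=\Pin$ and $\Pout F=0$ instead.
\end{theorem}

\begin{proof}
Let $m\ge3$ be chosen below. Multiply $A$ and the plane by $16m/\delta$, so that the input normalization factor is $R=16m\alpha_A/\delta$. Take the pencil of Proposition~\ref{prop:tall}. We have $P(A)=(I\otimes V)P(\Lambda)(I\otimes V^{-1})$, and $P(\Lambda)$ is the orthogonal direct sum of the matrices $P(\lambda)$ over the diagonal entries $\lambda$ of $\Lambda$. All of these satisfy $|\lambda|\le R$. Hence $P(A)$ has full column rank and $\norm{P(A)^+}\le C\kappa$. Lemma~\ref{lem:inv} block encodes
\[
F_0=(u^\dagger\otimes I)\,P(A)^+\,(v\otimes I)
\]
with normalization factor $\alpha=\Theta(\kappa)$ and accuracy $\eps/2$, using $O(R\kappa\log(1/\eps))$ queries.

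Let $\Pi_\lambda$ be the eigenprojections of $A$, and put $\Pi=\Pin+\Pout$. Summing over the eigenvalues in $\Kin\cup\Kout$, define
\[
X=\sum_\lambda x_\lambda\otimes\Pi_\lambda,\qquad E=\sum_\lambda\bigl(P(\lambda)x_\lambda-v\bigr)\otimes\Pi_\lambda .
\]
Then $P(A)X=v\otimes\Pi+E$, $(u^\dagger\otimes I)X=\Pin$ and $E\Pi=E$. Passing to the eigenbasis shows that $\norm E\le C\kappa m^22^{-m}$. Since $P(A)^+P(A)=I$,
\[
\Pin=F_0\Pi+E',\qquad E'=(u^\dagger\otimes I)P(A)^+E,\qquad\norm{E'}\le C\kappa^2m^22^{-m}.
\]
Put $F=F_0+E'$. As $E'\Pi=E'$, we get $F\Pi=\Pin$. Multiplying on the right by $\Pin$ and by $\Pout$ gives the two required identities. Some $m=O(\log(\kappa/\eps))$ makes $\norm{E'}\le\alpha\eps/2$, and the circuit for $F_0$ then block encodes $F$ with accuracy $\eps$.

For the last statement, apply this construction to $A^\dagger$ and the complex conjugate sets, and take the adjoint of the circuit.
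\end{proof}

%=====================================================================
\section{Cost of the applications}\label{app:app}

This appendix proves the claims of Section~\ref{sec:app}. The state $|\psi_0\rangle$ is prepared by a unitary, and we count uses of that unitary and of its inverse. Both procedures succeed with constant probability and herald their success.

\begin{corollary}[Eigenstate preparation]\label{cor:state}
Under the hypotheses of Theorem~\ref{thm:main}, suppose $\norm{\Pin|\psi_0\rangle}\ge\eta>0$. The state proportional to $\Pin|\psi_0\rangle$ can be prepared to accuracy $\eps$ with $O(p/\eta)$ state preparations and $O\bigl(\frac{c^2p^2\alpha_A}{\eta\delta}\log\frac p{\eta\eps}\bigr)$ queries to $A$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\alpha=4p$ and accuracy $\eps\eta/(2\alpha)$. The flagged part of the output has norm at least $\eta/(2\alpha)$, and after normalization it is within $\eps$ of the target. Amplitude amplification~\cite{BHMT} takes $O(\alpha/\eta)$ rounds.
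\end{proof}

\begin{corollary}[Filtering without a gap]
Under the hypotheses of Theorem~\ref{thm:gapfree}, suppose $|\psi_0\rangle$ is at distance at least $\eta>0$ from the kernel of $\Pin$. There is a state $|\psi_1\rangle$ such that $\Pout|\psi_1\rangle=0$ and $\Pin|\psi_1\rangle$ is a positive multiple of $\Pin|\psi_0\rangle$, and it can be prepared to accuracy $\eps$ with $O(\kappa/\eta)$ state preparations and $O\bigl(\frac{\kappa^2\alpha_A}{\eta\delta}\log^2\frac\kappa{\eta\eps}\bigr)$ queries to $A$.
\end{corollary}

\begin{proof}
Take $F$ satisfying \eqref{eq:left} from Theorem~\ref{thm:gapfree}, with $\alpha=O(\kappa)$ and accuracy $\eps\eta/(2\alpha)$. The vector $(I-F)|\psi_0\rangle$ lies in the kernel of $\Pin$, so $\norm{F|\psi_0\rangle}\ge\eta$. Let $|\psi_1\rangle=F|\psi_0\rangle/\norm{F|\psi_0\rangle}$, and amplify as in Corollary~\ref{cor:state}.
\end{proof}

%=====================================================================
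\end{document}
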